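# Economic lot-sizing with remanufacturing, backlogging and random demand

Claude

*Autonomous unpublished manuscript*

We analyze single-item production planning in which demand is random and may be backlogged, and shipped items come back for remanufacturing. For divisible quantities, we prove that exact optimization is EXPTIME-complete with linear costs and NEXPTIME-complete with a production set-up cost. Both results hold with a constant usage time, independent demands, and fixed stationary costs under which backlogging is cheap relative to holding and to the saving from reuse. For linear costs, we then give a polynomial-time approximation scheme. It allows arbitrarily correlated demands, usage times and return rates, provided that they can be simulated conditionally on the past. It requires bounded ratios among certain unit costs, nonnegative disposal costs, and no speculative motive for stocking new items.

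## 1. Introduction

A firm ships a reusable item, such as a pallet, and gets it back some periods later. A returned item can be stored, discarded or remanufactured. A customer can be served from production, served from remanufacturing, or asked to wait. The last option has a side effect: postponing a shipment also postpones its return. The firm's service decisions therefore determine its own future supply.

Golany *et al.* (2001) studied this system with known demand and no backlogging. They showed that it is polynomially solvable for linear costs and NP-hard for concave costs. They closed by raising two extensions, backlogging and stochastic demands and returns, and expected the second to be extremely difficult. We determine how difficult the combined problem is, and we show how to solve its linear-cost version approximately.

Later work sharpened the deterministic picture. NP-hardness persists for stationary costs (van den Heuvel, 2004; Yang *et al.*, 2005) and for joint set-ups (Retel Helmrich *et al.*, 2014), and no fully polynomial approximation scheme exists unless P = NP (Arulselvan *et al.*, 2022). Under uncertainty, Simpson (1978) described optimal policies for exogenous returns, and Kiesmüller and van der Laan (2001) studied returns that depend on earlier demand. The closest performance guarantee is the factor of two obtained by Tao and Zhou (2014) for correlated but exogenous returns.

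As for lower bounds, single-item stochastic inventory control is #P-hard (Halman *et al.*, 2009). Even for general stochastic linear programs with decision-independent randomness, the strongest published bound known to us is #P-hardness (Dyer and Stougie, 2006; Hanasusanto *et al.*, 2016).

Our first result raises the classification of Golany *et al.* by one exponential. With divisible quantities, the linear-cost problem becomes EXPTIME-complete and the set-up problem NEXPTIME-complete. Neither has a polynomial exact algorithm, whether or not P = NP. The costs are stationary constants, with sufficiently cheap backlogging, and the usage time is a constant. The whole reduction is carried by the demands.

Our second result is a policy within a factor $1+\varepsilon$ of optimal for linear costs, under the cost conditions of Section 4. Its running time is polynomial in the horizon, however long the usage times are. Unlike the guarantee of Tao and Zhou, it needs bounded cost ratios, but it covers returns that depend on the policy.

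The policy uses nested simulation, following Chen and Goldberg (2018) and Cetin *et al.* (2025). The latter obtain additive guarantees for normalized packing problems and bounded-degree matching. Here demand is unbounded, the error is relative, and a cheaply stored item may serve any later period. A greedy step keeps the depth of the simulation independent of these features.

Section 2 states the model. Section 3 establishes its complexity, Section 4 develops the approximation scheme, and Section 5 discusses limitations and open questions.

## 2. Problem definition and model formulation

There are $T$ periods. For period $t$ we write:

- $D_t$ = demand;
- $B_t$ = returns;
- $x_t,\ z_t,\ v_t$ = quantities produced, remanufactured and discarded;
- $s_t$ = quantity shipped;
- $y_t,\ u_t,\ b_t$ = closing stock of new items, stock of used items, and backlog;
- $P_t,\ R_t,\ S_t,\ H_t,\ W_t,\ \pi_t$ = unit costs of $x_t,\ z_t,\ v_t,\ y_t,\ u_t,\ b_t$.

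Let $K\ge0$ be the production set-up cost. The Stochastic Production and Remanufacturing Planning problem is

$$\text{(SPRP)}\quad \min\ \mathbb E\sum_{t=1}^T\big(K\,\mathbf 1\{x_t>0\}+P_tx_t+R_tz_t+S_tv_t+H_ty_t+W_tu_t+\pi_tb_t\big),$$

subject to

$$x_t+z_t+y_{t-1}-y_t=s_t,\tag{1}$$

$$z_t+v_t+u_t-u_{t-1}=B_t,\tag{2}$$

$$s_t+b_t-b_{t-1}=D_t.\tag{3}$$

All variables are nonnegative reals, and $y$, $u$ and $b$ vanish at times $0$ and $T$. The decisions of period $t$ may depend on everything observed through that period, including $D_t$.

With usage time $k$ and non-reusable fraction $\rho$, returns are $B_t=(1-\rho)s_{t-k}$, where $s_t=0$ for $t\le0$. Section 4 allows the more general form

$$B_t=\sum_{j<t}\alpha_{jt}s_j,\qquad \alpha_{jt}\ge0,\qquad \sum_{t>j}\alpha_{jt}\le1.\tag{4}$$

Here $\alpha_{jt}$ is random and is observed in period $t$. The joint law of the demands, the $\alpha_{jt}$ and any forecasts does not depend on the decisions.

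**Example**

Take $k=2$, $\rho=K=0$, demands $(0,1,1,0,0,1)$, and stationary costs

$$P=20,\quad R=10,\quad S=0,\quad H=8,\quad W=7,\quad \pi=1.$$

Without backlogging, the best plan produces in periods 2 and 3. It stores the return of period 5 and remanufactures it in period 6, for a total cost of 57. If the second customer waits one period, a single item is shipped in periods 2, 4 and 6, at a cost of 41. The delay avoids a production run and also moves a return to the period in which it is needed. These costs satisfy the assumptions of both theorems below.

## 3. Computational complexity when the costs are stationary

In this section the demands are independent, with explicitly listed finite rational distributions, and are the only observations. The decision problem asks whether the optimal expected cost is at most a given rational number.

**Theorem 1.** *Let $\rho=0$, and fix rational stationary costs satisfying*

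$$P\ge R\ge0,\qquad \min\{P-R+S,\ H,\ W\}>6\pi>0.\tag{5}$$

*There is an absolute constant $k_0$ for which the following hold.*

*(a) For $K=0$ and $k=k_0$, the SPRP is EXPTIME-complete.*

*(b) For every fixed rational $K>0$ and $k=k_0$, it is NEXPTIME-complete.*

*(c) For $K=0$, integer quantities, and $k$ part of the input, it is PSPACE-complete.*

*Hardness holds when all demands are integers of size $O(T)$, each deterministic or equally likely to take two values. In case (a), such instances can be solved in time $2^{O(T)}$ but not in time $2^{o(T)}$.*

We first express a long computation as a short game against coin tosses. We then play the game on a line of registers. Finally, we choose demands so that a policy attains a certain lower bound exactly when its shipments win the game.

### 3.1. A short game for a long computation

A *program* acts on variables in $[0,1]$, whose initial values the planner selects. It is a sequence of instructions of four kinds:

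- *choose*: the planner gives a specified variable any value in $[0,1]$;
- *bit*: the planner gives it the value 0 or 1;
- *toss*: a fair coin gives it the value 0 or 1;
- *check*: a specified linear inequality with integer coefficients must hold.

The program is *winnable* if the planner, knowing only past tosses, can pass all checks for every outcome. Equations and rational affine assignments can be written with these instructions.

The next proof combines several known devices: the bisection of Savitch (1970), used for real addition by Fischer and Rabin (1974); stacks stored as real numbers (Siegelmann and Sontag, 1995); and the convex hull formulation of Balas (1998). Placing states on a parabola to control convex combinations appears in Monniaux (2019).

**Lemma 1.** *There is a finite set of instructions for which deciding winnability is NEXPTIME-hard. Without its bit instructions, the problem is EXPTIME-hard and cannot be solved in time $2^{o(n)}$ on programs of length $n$.*

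**Proof.** By padding and the time hierarchy theorem, some EXPTIME-complete language is decidable in time $2^{O(n)}$ but not $O(2^n)$. Likewise, some NEXPTIME-complete language has nondeterministic time $2^{O(n)}$. For each, fix a one-tape machine that never moves left of its first cell and blanks its tape before accepting. Given an input of length $n$, choose $N=2^p$, with $p=O(n)$, exceeding both $n$ and twice the running time plus two.

*Sweeps.* Write a configuration as a word of $N$ symbols from $\{0,\dots,m-1\}$, with 0 the blank. The symbol under the head also records the machine's state and whether the word is written forward or backward.

A *sweep* is one pass of a finite automaton that starts and ends in a state $q_0$ and writes one symbol for each symbol read. At the head it selects a move of the machine, if one exists. It performs the move if it goes in the reading direction, and otherwise leaves the configuration unchanged. It always flips the direction flag, and it erases an accepting head. The reversed output is a *successor* of the word.

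Every move can be performed within two sweeps. Hence the machine accepts exactly when $N$ sweeps can turn the initial word into the blank word. The automaton is deterministic if the machine is.

*Codes.* Put $\theta=4m$ and $\Omega=[0,\frac14]\times[0,\frac1{16}]$. The *code* of $\sigma_1\cdots\sigma_N$ is $(\xi,\xi^2)$, where $\xi=\sum_i\sigma_i\theta^{-i}$. Prefixing the symbol $\sigma$ applies the affine map

$$f_\sigma(\xi,\eta)=\left(\frac{\sigma+\xi}{\theta},\ \frac{\sigma^2+2\sigma\xi+\eta}{\theta^2}\right),$$

which sends $\Omega$ into itself.

Consider triples $(e,I,O)$, where $e$ is a probability vector on the automaton's states and $I,O\in\Omega$. Say that $(e,I,O)$ *steps to* $(e',I',O')$ if the following holds. There are a random transition $(q,\sigma)\to(q',\sigma')$ and points $\omega,\omega'\in\Omega$, depending on the transition, such that $e,e'$ are the laws of $q,q'$ and

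$$I=\mathbb Ef_\sigma(\omega),\qquad I'=\mathbb E\omega,\qquad O=\mathbb E\omega',\qquad O'=\mathbb Ef_{\sigma'}(\omega').$$

This is a fixed linear system in the transition probabilities and their products with $\omega$ and $\omega'$. For the nondeterministic machine only, we also require each probability to be 0 or 1.

Write $A\Rightarrow C$ if $N$ steps lead from $(e_0,A,0)$ to $(e_0,0,C)$, where $e_0$ is concentrated on $q_0$. We claim that, if $A$ codes a word, then $A\Rightarrow C$ exactly when $C$ codes one of its successors.

A sweep clearly supplies the required steps. For the converse, put $\Delta(\xi,\eta)=\eta-\xi^2$. In one step, with $\omega=(\xi,\eta)$,

$$\theta^2\Delta(I)=\Delta(I')+\operatorname{Var}\sigma+2\operatorname{Cov}(\sigma,\xi).$$

Let $(\tilde\sigma,\tilde\xi)$ be an independent copy of $(\sigma,\xi)$. Symbols are integers and $|\xi-\tilde\xi|\le\frac14$, so

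$$\operatorname{Var}\sigma+2\operatorname{Cov}(\sigma,\xi)=\tfrac12\mathbb E\big[(\sigma-\tilde\sigma)^2+2(\sigma-\tilde\sigma)(\xi-\tilde\xi)\big]\ge\tfrac12\operatorname{Var}\sigma.$$

Multiply the resulting inequality for step $i$ by $\theta^{-2i}$ and sum. Since $\Delta$ is zero at both ends, every variance is zero. Each step therefore reads one definite symbol, and $I=f_\sigma(I')$.

By uniqueness of base-$\theta$ expansions of length $N$, these symbols spell the word coded by $A$. Each step also uses a single transition, either by induction from $q_0$ and determinism, or by the 0–1 requirement. So $C$ codes the reversed output, proving the claim.

*Bisection.* Suppose stored vectors $A,C$ are to be joined by $2^j$ applications of some relation. The planner chooses a midpoint $G$, a coin $\zeta$ is tossed, and the planner chooses $A',C'$ subject to the coordinatewise checks

$$|A'-A|,\ |C'-G|\le\zeta,\qquad |A'-G|,\ |C'-C|\le1-\zeta.$$

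Then $(A',C')$ replaces $(A,C)$. The original assertion is true exactly when the planner can make the assertion for $2^{j-1}$ true under both outcomes.

The program now proceeds as follows. It loads the initial code in $O(n)$ instructions, which is possible because $f_0(0)=0$, and it sets the target to 0. It bisects $p$ times for the relation $\Rightarrow$. It forms the triples $(e_0,A,0)$ and $(e_0,0,C)$ and bisects $p$ times for the step relation. Finally, it checks one step.

The program has length $O(n)$ and uses a fixed set of instructions. It is winnable exactly when the machine accepts. ∎

Winning strategies may need exponentially many digits: $p$ bisections of the relation $C=A/2$ already force the value $2^{-2^p}$. The polynomial bound on digit lengths stated for quantified linear programs by Lorenz *et al.* (2010) therefore cannot hold for these games.

### 3.2. Playing the game on a line

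Shipments interact only with their neighbors in time. We therefore use real registers $r_1,\dots,r_d$ with the following local operations:

- *new*$(j)$: replace $r_j$ by any real number;
- *raise*$(j)$: replace $r_j$ by any number at least as large;
- *coin*: replace $r_d$ by a fair 0–1 value;
- a *constant check*, $r_j=c$, with $c\in\{0,1\}$;
- a *sign check*, $r_j\le0$;
- a *sum check*, $r_j=r_{j-1}+r_{j+1}$.

A *new* followed by a check writes a constant, or overwrites one of three consecutive registers with the value that the sum forces. For example, we can perform

$$(a,\cdot,0)\to(a,a,0),\qquad (a,0,\cdot)\to(a,0,-a),\qquad (a,\cdot,b)\to(a,a+b,b),$$

and their mirror images. Given enough unused registers, values can thus be moved, duplicated, negated and added. Neighboring values can also be exchanged, as in the planar crossover of McColl (1981). Pass from $a,b$ to $a,\,a+b,\,a+b,\,b$, and subtract within each pair to obtain $b,a$.

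Store the program's variables at fixed, widely spaced registers. Each *choose*, *toss* or *check* then becomes a fixed sequence of operations, which we call a *routine*. Every routine begins and ends with an *audit*, which checks that the variables lie in $[0,1]$ and that all other registers are zero.

Only the routine for *bit* uses *raise*. It raises two zero registers, checks that their sum is 1, and copies the first into the variable. The result is a bit exactly when only one of the two raises is positive. Set-up costs will enforce this condition.

Whenever a routine's checks hold, every register value in it is a fixed affine function of the old and new values of the program's variables. All these values are therefore bounded.

### 3.3. The lot-sizing instance

Let $k=2d+2$, and arrange the periods in rows of length $k$. A shipment returns in the cell directly below it. Column $2j$ represents register $j$, and the other columns are called *slack* columns.

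We assign each cell a *height* $\psi_t$, which will determine dual prices. Heights in the first row are zero. The others are specified through the changes $w_t=\psi_{t+k}-\psi_t$. By default, a slack cell has $w_t=0$, and a register cell has $w_t=1$ if its height is at most 3 and $w_t=-1$ otherwise.

Before and after every operation, use default rows until all registers have height 3 or 4. The operations depart from the default as follows.

- For *new*$(j)$ or *raise*$(j)$, column $2j$ uses $w=-1$ until its height is zero. It then resumes the default. For a raise, the cell of height zero is the *raise cell*.
- For *coin*, column $2d$ descends to height zero in the same way. The last three columns then use $(2,\frac43,\frac23)$ in one row and $(-1,-\frac43,-\frac23)$ in the next. The cell with $w=2$ is the *coin cell*.
- A constant check uses one row with $w=0$ in column $2j$.
- A sign check uses one row with $w=1$ in column $2j$.
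- A sum check uses the following three rows.

| Column | $2j-2$ | $2j-1$ | $2j$ | $2j+1$ | $2j+2$ |
|---|---|---|---|---|---|
| First row | −1 | 0 | −1 | 1 | 0 |
| Second row | −1 | 1 | 0 | −1 | 1 |
| Third row | 0 | −1 | 1 | 0 | 1 |

At the end, all registers descend to zero and stay there. The last row has $\psi=w=0$. We treat the opening rows followed by an audit, and an audit followed by the closing rows, as two more routines.

By inspection,

$$0\le\psi_t\le6,\qquad w_{t+1}\ge w_t-1.\tag{6}$$

Call a cell *free* if its height is zero, and *tied* otherwise. Call periods $t$ and $t+1$ *linked* if $w_{t+1}=w_t-1$. A *block* is a maximal run of linked periods, possibly a single period. Each block lies within one row and has at most three cells.

Let $M$ be a large integer, fixed below. Call a free cell *loose* unless it is a raise cell. Define offsets by $o_t=0$ for $t\le0$, by $o_t=o_{t-k}+M$ at loose cells, and by $o_t=o_{t-k}$ elsewhere.

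The demand of a block is the sum of its offsets, and it arrives in the block's first period. There are three exceptions.

- The cell of a constant check is a block by itself, and its demand is $o_t+c$.
- A coin cell is a block by itself, and its demand is $o_t$ plus an independent fair 0–1 variable.
- The cell of a sign check starts a block. It receives demand $o_t$, and the next period receives the rest of the block's demand.

**Proof of Theorem 1.** The scenario tree gives a linear program of exponential size, and of size $2^{O(T)}$ on the stated instances. This proves membership in (a). For (b), guess the nodes at which production is allowed and solve the remaining linear program. For (c), evaluate the dynamic program depth first.

*Hardness in (a).* Put $\mu_t=R+\pi w_t$, except that $\mu_t=P$ in the last row. Apply the multipliers $-(P-\pi\psi_t)$, $P-R-\pi\psi_t$ and $-\mu_t$ to (1), (2) and (3), respectively. In every scenario, the linear cost equals $\sum_t\mu_tD_t$ plus the *excess*

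$$\begin{aligned}
&\sum_{t\le T}\big[\pi\psi_tx_t+(P-R+S-\pi\psi_t)v_t\big]+\sum_{t<T}(\pi+\mu_{t+1}-\mu_t)b_t\\
&\quad+\sum_{t<T}\big[(H+\pi\psi_{t+1}-\pi\psi_t)y_t+(W+\pi\psi_{t+1}-\pi\psi_t)u_t\big].
\end{aligned}\tag{7}$$

By (5) and (6), every coefficient is nonnegative. The only zero coefficients are those of production at free cells and of backlog between linked periods. Hence the expected cost is at least $C_0=\sum_t\mu_t\mathbb ED_t$, with equality exactly when the excess vanishes in every scenario.

Zero excess means that $y=u=v=0$, that $x_t=s_t-s_{t-k}\ge0$ with equality at tied cells, and that each block clears its own demand. In terms of the *deviations* $\hat s_t=s_t-o_t$, these conditions become:

- (C1) $\hat s_t=\hat s_{t-k}$ at tied cells;
- (C2) deviations sum to zero in each block, except that they equal the constant or the coin in the corresponding single-cell blocks;
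- (C3) $\hat s_t\le0$ at sign checks, and $\hat s_t\ge\hat s_{t-k}$ at raise cells;
- (C4) $\hat s_t\ge\hat s_{t-k}-M$ at loose cells.

Conversely, (C1)–(C4) define a feasible plan with zero excess. Shipments are nonnegative because they never decrease down a column. The backlog at a sign check is $-\hat s_t$, and every other backlog is the sum of the block's remaining shipments.

We now verify that (C1)–(C3) describe exactly the register operations. Apart from the opening and closing rows, a register is free only at a *new*, *raise* or *coin*, so it otherwise keeps its value. Constant checks, sign checks, raises and coins have the intended effect by construction. The two tied slack cells in a *coin* operation, and the cells above them, are single-cell blocks with deviation zero.

Every block of two or more cells contains exactly one free slack cell, whose deviation balances the block. The sole exception is one block in the third row of a sum check. In that check, let $a,c,b$ be the three register values from left to right.

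- The first row forces the deviation $-b$ in column $2j+1$.
- This value is tied into the second row, whose middle block forces $b-c$ in column $2j-1$.
- That value is tied into the third row, where it shares a block with $a$ alone.

The resulting condition is $a+b-c=0$, as required.

There are only finitely many layouts of routines. In each, the conditions (C1)–(C3) that involve only its own cells bound all its deviations, and these conditions do not involve $M$. Choose $M$ so that the deviations are at most $M/4$ in absolute value. Then (C4) always holds strictly.

The deviations in a row depend only on earlier coins, except at the coin cell itself. Thus policies with zero excess correspond to winning strategies. The optimal cost is at most $C_0$ exactly when the program is winnable. Since $T$ is linear in the program's length, Lemma 1 gives (a) and the lower bound on time.

*Hardness in (b).* Multiplying all demands by an integer $Q$ has the same effect as dividing $K$ by $Q$, up to a scaling of the objective. We may therefore assume that $K$ is as small a constant as we wish.

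Let $n_i$ be the number of loose cells in routine $i$, plus one if it implements a *bit*. These numbers are bounded by a constant $n_{\max}$. Fix a scenario and any feasible plan, and let $e_i$ be the part of (7) incurred in routine $i$. Equations (1) and (2) give

$$x_t=s_t-s_{t-k}+v_t+(u_t-u_{t-1})+(y_t-y_{t-1}).\tag{8}$$

The positive coefficients in (7) are bounded away from zero. By (3) and (8), conditions (C1)–(C3) in routine $i$ hold up to errors $O(e_{i-1}+e_i)$.

An infeasible linear system remains infeasible under sufficiently small changes of its right-hand side. Apply this to each of the finitely many routine systems, augmented by a constraint that one deviation is at least $M/3$, or at most $-M/3$, or that the two raises total at most $1/2$. We obtain a constant $\delta>0$ with the following property. If $e_{i-2},e_{i-1},e_i<\delta$, then all deviations in routines $i-1$ and $i$ are less than $M/3$ in absolute value, and the raises in routine $i$, if present, total more than $1/2$.

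After decreasing $\delta$ if necessary, (8) then shows that production is positive at every loose cell of routine $i$, and at one or both of its raise cells if it has them. So the routine pays at least $n_i$ set-ups.

Take $3n_{\max}K<\delta$. A routine with excess at least $\delta$ can excuse set-ups in at most three routines, and its excess exceeds that saving. In every scenario the total cost is therefore at least

$$\sum_t\mu_tD_t+K\sum_in_i.$$

Equality holds exactly when the excess is zero and each *bit* routine has only one positive raise. Hence the expected cost $C_0+K\sum_in_i$ is attainable exactly when the program is winnable. Lemma 1 gives (b).

*Hardness in (c).* Given a quantified 3-CNF formula, use *choose* for existential variables, *toss* for universal variables, and one check per clause. The construction has polynomial size when $d$ grows with the formula, and $M$ remains constant. Integer shipments force every chosen value to be 0 or 1. A winning 0–1 strategy, in turn, gives integer shipments. So $C_0$ is attainable exactly when the formula is true. ∎

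## 4. Approximate solution when the costs are linear

Now let $K=0$ and let returns follow (4). The demands, return fractions and forecasts may have any joint law with finite mean demand. We assume a *simulator* that, given any history, draws the remaining observations from their conditional law.

Costs are known and may vary with time. After a choice of monetary unit, we require, for some $\Lambda\ge1$,

$$1\le P_t,R_t\le\Lambda,\qquad 0\le S_t\le\Lambda,\qquad \pi_t\ge1,\qquad H_t,W_t\ge0,\tag{9}$$

$$P_t+H_t\ge P_{t+1},\qquad R_t+H_t\ge W_t+R_{t+1}.\tag{10}$$

The value $\pi_t=\infty$, which forbids backlogging, is allowed. Condition (10) excludes speculative stocks of new items; for stationary costs it reads $H\ge W$. Holding costs may be arbitrarily small.

**Theorem 2.** *Under these assumptions, for every $\varepsilon\in(0,1]$ there is a randomized policy whose expected cost is at most $1+\varepsilon$ times the optimum. It uses $(2T\Lambda/\varepsilon)^{O((\Lambda/\varepsilon)^8)}$ arithmetic operations and simulator calls.*

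### 4.1. A formulation with known scales

We first rewrite the problem so that each balance equation has a natural scale, known before any of its outflows is chosen. Put $L=\lceil24\Lambda/\varepsilon\rceil$.

The returns of period $a$ form *cohort* $a$. For $t\ge a$, period $t$ belongs to *stage*

$$\big\lfloor L(W_a+\dots+W_{t-1})\big\rfloor$$

of this cohort. We keep stages $0,\dots,J_a$, where $J_a$ is the smaller of $L^2-1$ and the stage of period $T$. Stage $\ell$ *closes* in the last period whose stage is at most $\ell$. Some stages may contain no period.

A *schedule* $X$ consists of the following nonnegative variables:

- $x_t$ and $b_t$, chosen in period $t$, with $b_t=0$ if $t=T$ or $\pi_t=\infty$;
- $z_{at}$ and $v_{at}$, the quantities of cohort $a$ remanufactured and discarded in a period $t$ of a kept stage;
- $q_{a\ell}$ for $1\le\ell\le J_a$, the quantity carried into stage $\ell$, chosen when stage $\ell-1$ closes.

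Each $q_{a\ell}$ has unit cost $1/L$, and the other variables keep their original unit costs. Let $c$ denote this cost vector. Put $s_t=x_t+\sum_az_{at}$ and $q_{a,J_a+1}=0$.

Each *balance* $i$ has an outflow $O_i$, an inflow $I_i$ and a scale $m_i$:

| Balance | Outflow | Inflow | Scale |
|---|---|---|---|
| Period $t$ | $s_t+b_t$ | $b_{t-1}+D_t$ | $m_t=4\sum_{j\le t}(1-1/L)^{t-j}D_j$ |
| Stage $(a,\ell)$ | $\sum_{t\text{ in stage }\ell}(z_{at}+v_{at})+q_{a,\ell+1}$ | $\sum_j\alpha_{ja}s_j$ if $\ell=0$; otherwise $q_{a\ell}$ | $\sum_j\alpha_{ja}m_j$ |

If $m_i=0$, we set the variables of $O_i$ to zero. Then $I_i=0$ as well, and the balance is omitted. Define

$$g=O-I,\qquad F(X)=c\cdot X+6\Lambda\sum_i|g_i|,\qquad \bar m=\sum_im_i,\qquad \|O\|^2=\sum_i\frac{O_i^2}{m_i}.$$

With $\bar D=\sum_tD_t$, we have

$$\bar m\le4L(L^2+1)\bar D\le5L^3\bar D,\qquad \|g\|^2\le6\|O\|^2+2\bar m.\tag{11}$$

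For the second bound, note that $m_t\ge m_{t-1}/2$ and $m_t\ge D_t$. Hence $I_t^2/m_t\le4O_{t-1}^2/m_{t-1}+2m_t$. By the Cauchy–Schwarz inequality and (4), the inflows of all stages $(a,0)$ contribute at most $\sum_js_j^2/m_j$ to $\|I\|^2$. Every later stage's inflow is at most the preceding stage's outflow. Thus $\|I\|^2\le5\|O\|^2+2\bar m$, and $\|g\|^2\le\|O\|^2+\|I\|^2$ by nonnegativity.

The next two lemmas show that minimizing $\mathbb EF$ nearly solves the SPRP.

**Lemma 2.** *Every policy yields a nonanticipative schedule $X^*$ with $O_i(X^*)\le m_i$ for all $i$, and with $F(X^*)$ at most $1+8\Lambda/L$ times the policy's cost in every scenario.*

**Proof.** By (10), postponing production and remanufacturing until shipment does not increase cost. So assume $y=0$. Track both the backlog and the used stock in first-in-first-out order.

Call a shipped unit *late* if its customer waited more than $L$ periods. Let $Z$ be the late quantity, and let $Z'$ be the quantity of returns held beyond the kept stages. Each unit counted in $Z$ incurs backlog cost at least $L$, and each unit counted in $Z'$ incurs holding cost at least $L$. So $Z+Z'$ is at most the policy's cost divided by $L$.

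Let $s_t^*$ be the shipment in period $t$ that is not late. Let $b_t^*$ be the backlog originating in periods after $t-L$. Then

$$s_t^*+b_t^*\le\sum_{j=t-L}^tD_j\le m_t,$$

and the period balances are violated by $Z$ in total.

Scale all flows of cohort $a$ proportionally, so that its size becomes $\sum_j\alpha_{ja}s_j^*$. Delete the flows beyond the kept stages. The stage outflows are now within their scales, and the stage balances are violated by at most $Z'$ in total. The cost of the $q$ variables is at most the original holding cost.

The scaling removes at most $Z$ units. If remanufacturing in period $t$ still exceeds $s_t^*$, convert the difference to disposal and produce nothing. Otherwise, produce the amount needed to ship $s_t^*$. The added disposal totals at most $Z$, and the added production at most $Z+Z'$.

These changes use only past information. Together with the penalties, they add at most $8\Lambda(Z+Z')$. ∎

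**Lemma 3.** *Every nonanticipative schedule $X$ can be converted, period by period, into a feasible policy of cost at most $F(X)+\bar D/L$.*

**Proof.** Let $G_1$ and $G_2$ be the sums of $|g_i|$ over the period balances and the stage balances, respectively. Define the actual backlog and shipment by

$$b_t'=\min\{b_t,\ b_{t-1}'+D_t\},\qquad s_t'=b_{t-1}'+D_t-b_t'.$$

The difference $e_t=b_t-b_t'$ satisfies $e_t=(e_{t-1}+g_t-s_t)^+$, so its total variation is at most $2G_1$. Since $s_t'-s_t=e_t-e_{t-1}-g_t$, we obtain $\sum_t|s_t'-s_t|\le3G_1$. By (4), the actual and scheduled cohort sizes also differ by at most $3G_1$ in total.

Make the scheduled withdrawals from each cohort as far as its actual stock allows. When stage $\ell$ closes, discard any *surplus* above $q_{a,\ell+1}$.

Let $d_\ell$ be the scheduled inflow to stage $\ell$ minus the actual inflow. For $\ell\ge1$ it is nonnegative, and we put $d_{J_a+1}=0$. The unmet withdrawals in stage $\ell$, its surplus, and $d_{\ell+1}$ sum to $|g_{a\ell}+d_\ell|$. Summing over stages and cohorts bounds all unmet withdrawals and surpluses by $3G_1+G_2$.

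In period $t$, remanufacture up to $s_t'$ of the items withdrawn for that purpose and discard the rest. Produce whatever is still needed to ship $s_t'$. Production and disposal beyond the scheduled amounts total at most $6G_1+G_2$. The penalty in $F$ covers their cost.

Finally, an item leaving in stage $\ell$ has incurred holding cost less than $(\ell+1)/L$. It has been covered by $q_{a1},\dots,q_{a\ell}$, which pay $\ell/L$. At most $\bar D$ items return, so the remaining holding cost is at most $\bar D/L$. ∎

### 4.2. The algorithm

Let $V=O(T^2+TL^2)$ be the number of variables, and put

$$\Gamma=6\Lambda,\qquad \gamma=\frac{\varepsilon}{105L^3},\qquad N=\left\lceil\frac{4\Gamma^2}{\gamma^2}\right\rceil,\qquad \nu=\left\lceil\frac{24V^2\Gamma^2}{\gamma^2}\right\rceil.$$

We construct $N$ schedules $X^1,\dots,X^N$ side by side. They define prices by $\lambda^1=0$ and

$$\lambda_i^{n+1}=\text{the projection onto }[-\Gamma,\Gamma]\text{ of }\ \lambda_i^n+\frac{\gamma\,g_i(X^n)}{6m_i}.\tag{12}$$

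Let $\kappa_e^n$ be the coefficient of variable $e$ in $c\cdot X+\lambda^n\cdot g(X)$. By (4), it lies within $3\Gamma$ of $c_e$. It depends on the future, so it must be estimated.

In each period, carry out Steps 1 and 2 for $n=1,\dots,N$, taking that period's variables $e$ one at a time. Then carry out Step 3.

- *Step 1.* Draw $\nu$ independent futures. On each, continue copies of schedules $1,\dots,n-1$ with fresh random numbers and calculate $\kappa_e^n$. Let $\hat\kappa_e^n$ be the average.
- *Step 2.* Choose $X_e^n\ge0$ to minimize $\hat\kappa_e^nX_e^n+\gamma\|O(X^n)\|^2$, treating variables not yet chosen as zero. This is a one-variable quadratic problem with known data.
- *Step 3.* Apply the conversion of Lemma 3 to the average schedule $\bar X=\frac1N\sum_nX^n$.

Step 2 is the greedy rule for quadratic load balancing of Awerbuch *et al.* (1995), and (12) is the gradient rule analyzed by Zinkevich (2003). The quadratic term in the first will pay for the error term in the second, however many variables meet at one balance.

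**Proof of Theorem 2.** Take any policy of finite expected cost, and let $X^*$ be its schedule from Lemma 2. Fix $n$ and omit the superscript. Step 2 bounds each variable by a constant multiple of $\bar m$, so all expectations below exist.

*The greedy step.* Compare each choice $X_e$ with $X_e^*$ and sum over $e$. Partial outflows never exceed final outflows, and $O_i(X^*)\le m_i$. Writing $O=O(X)$, we get

$$\hat\kappa\cdot(X-X^*)+\gamma\|O\|^2\le\gamma\sum_i(2O_i+m_i)\le\frac\gamma4\|O\|^2+5\gamma\bar m.\tag{13}$$

*Sampling errors.* Let $\bar\kappa_e$ be the conditional mean of $\kappa_e$, given all observations and random numbers available before its Step 1. Schedules numbered below $n$ never use the later schedules. So the samples have the correct conditional law, and they are conditionally independent of the actual continuation. Consequently,

$$\mathbb E[\kappa_e(X_e-X_e^*)]=\mathbb E[\bar\kappa_e(X_e-X_e^*)].$$

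The error $\xi_e=\bar\kappa_e-\hat\kappa_e$ has conditional second moment at most $9\Gamma^2/\nu$. Choose a balance $i$ whose outflow contains $e$. Its scale is known before sampling, and

$$|\xi_e(X_e-X_e^*)|\le|\xi_e|(O_i+m_i)\le\frac{\gamma}{4V}\big(\|O\|^2+\bar m\big)+\frac{2V}{\gamma}m_i\xi_e^2.$$

Sum over $e$, take expectations, and use the value of $\nu$. Together with (13), this gives

$$\mathbb E\Big[\kappa\cdot(X-X^*)+\frac\gamma2\|O\|^2\Big]\le6\gamma\,\mathbb E\bar m.$$

Since $c\cdot X^*+\lambda^n\cdot g(X^*)\le F(X^*)$, it follows that

$$\mathbb E\Big[c\cdot X^n+\lambda^n\cdot g(X^n)+\frac\gamma2\|O(X^n)\|^2\Big]\le\mathbb EF(X^*)+6\gamma\,\mathbb E\bar m.\tag{14}$$

*The price updates.* Fix a realization and any vector $\lambda$ with $|\lambda_i|\le\Gamma$. Projection does not increase the distance to $\lambda_i$. Expanding $m_i(\lambda_i^{n+1}-\lambda_i)^2$ and telescoping gives

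$$\sum_n(\lambda-\lambda^n)\cdot g(X^n)\le\frac{3\Gamma^2\bar m}{\gamma}+\frac\gamma{12}\sum_n\|g(X^n)\|^2.$$

By (11), each term $\frac\gamma{12}\|g(X^n)\|^2$ is at most $\frac\gamma2\|O(X^n)\|^2+\frac\gamma6\bar m$. Choose $\lambda_i=\Gamma\operatorname{sign}g_i(\bar X)$, take expectations, and combine with (14). Because $g$ is affine,

$$\mathbb EF(\bar X)\le\mathbb EF(X^*)+\Big(6\gamma+\frac\gamma6+\frac{3\Gamma^2}{\gamma N}\Big)\mathbb E\bar m\le\mathbb EF(X^*)+7\gamma\,\mathbb E\bar m.$$

By (11), the last term is at most $\frac\varepsilon3\mathbb E\bar D$.

*The guarantee.* Every demanded unit is produced or remanufactured, so by (9) every policy costs at least $\bar D$. Lemmas 2 and 3 now bound our expected cost by

$$1+\frac{8\Lambda}{L}+\frac\varepsilon3+\frac1L\le1+\varepsilon$$

times that of the policy we started with. That policy was arbitrary.

*Running time.* Running schedules $1,\dots,n$ takes at most $V\nu+1$ runs of schedules $1,\dots,n-1$, plus polynomial work. The total is $(V\nu)^{O(N)}$, and $N=O((\Lambda/\varepsilon)^8)$. ∎

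## 5. Final comments

Backlogging and random demand together make exact planning with remanufacturing provably intractable, even for one item and stationary linear costs. Under (9) and (10), however, neither long usage times nor correlation prevents a polynomial-time approximation.

Each result has limits. Parts (a) and (b) of Theorem 1 depend on divisibility and on exact comparison of costs. With integer quantities and fixed $k$, dynamic programming solves the same instances in polynomial time; part (c) describes what happens when $k$ grows. We have not tried to make $k_0$ small, and we do not know whether (a) and (b) hold when backlogging is more expensive than holding.

The exponent in Theorem 2 is too large for direct use, and the theorem does not cover set-up costs. Reducing that exponent, allowing very small backlog costs, and approximating the set-up problem under correlated demand remain open.
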